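# Quantum Gibbs sampling for every sub-Gaussian exponential family: dimension-free query bounds and exponential separations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal V$ be a known finite-dimensional linear space of potentials that are sub-Gaussian, with constant $K$, under the reference measure. We show that the Gibbs state of any $V\in\mathcal V$ of standard deviation at most $\sigma$ can be prepared to accuracy $\varepsilon$ with $\mathrm{poly}(K,\sigma,1/\varepsilon)$ parallel quantum queries to $V$. No convexity, smoothness or mixing is assumed, and the number of parameters does not enter. On some such spaces, classical samplers need $e^{\Omega(\sigma^2)}$ queries. For bounded potentials it suffices that the low moments agree with those of a sub-Gaussian vector. This gives a separation of $\mathrm{polylog}\,q$ against $q/\mathrm{polylog}\,q$ on a norm ball of trigonometric polynomials with $q$ random frequencies of quasi-polynomial size. All bounds count queries, not gates.

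**Motivation.** Olivucci et al. [1] proved that sampling a smooth Gibbs distribution on the torus $\mathbb T^d$, with density ratio $\alpha$, takes $\Omega(\alpha)$ classical queries. They also showed that $\tilde O(\sqrt\alpha)$ quantum queries suffice, up to smoothness factors. Their hard instances hide a bump in a flat landscape. Finding the bump is unstructured search, so quantum algorithms also pay a power of $\alpha$ [2]. What does Gibbs sampling cost in a model where bumps cannot hide?

We study this question for exponential families, in which the potential is an unknown linear combination of known features. A hidden bump is a potential with small variance and a heavy tail, so a natural way to exclude bumps is to require Gaussian tails. We prove that this requirement alone makes the quantum query complexity polynomial in the inverse temperature. The classical complexity can remain exponential.

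Earlier quantum samplers need other kinds of structure. The cost of those in [1, 3, 4] is governed by a Poincaré constant. Samplers based on Regev's reduction [5–8] need a decodable code. The exponential and subexponential oracle separations of [9–11] concern specially designed problems. Closest to the moment transfer used below is relative decoding [12], which carries a Gibbs state from one explicit Hamiltonian to another. Closest in spirit to our main theorem is the proof in [13] that every sub-Gaussian distribution has sum-of-squares moment certificates. Like that proof, ours rests on Talagrand's comparison theorem.

**Setting and main result.** Let $\mu$ be a probability measure, for example the uniform measure on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Let $\mathcal V\subset L^2(\mu)$ be a finite-dimensional space of real mean-zero functions, with orthonormal basis $X=(X_1,\dots,X_m)$. Write $V=\langle v,X\rangle$, so that $\|V\|_2=|v|$. We absorb the inverse temperature into $V$ and put
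$$Z=\int e^{-V}d\mu,\qquad \pi_V=e^{-V}\mu/Z,\qquad \psi_V=e^{-V/2}/\sqrt Z .$$
Measuring the state $\psi_V$ gives a sample from $\pi_V$. The instance class is the whole convex body
$$\mathcal F(\sigma,B)=\{V\in\mathcal V:\ \|V\|_2\le\sigma,\ \|V\|_\infty\le B\},\qquad B\le\infty .$$

We call $X$, or $\mathcal V$, *$K$-sub-Gaussian* if
$$\mathbb E\,e^{\langle v,X\rangle}\le e^{K^2|v|^2/2}\qquad\text{for all }v\in\mathbb R^m. \tag{1}$$
This implies the standard moment bound
$$\mathbb E\langle v,X\rangle^{2j}\le 2\,j!\,(2K^2|v|^2)^j. \tag{2}$$
We call $\mathcal V$ *$K$-sub-Gaussian to order $2h$* if the mixed moments of $X$ of degree at most $2h$ equal those of some $K$-sub-Gaussian vector.

Examples of (1) include independent bounded features, strongly log-concave features, and arbitrary mixtures of centered laws of these kinds with uniform constants. Trigonometric polynomials with spectrum in a Sidon set are another [14]. By contrast, a flat-topped bump of volume $1/\alpha$ forces $K^2=\Omega(\alpha/\log\alpha)$.

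A *quantum query* multiplies a register in $L^2(\mu)$ by $e^{i\lambda V}$, possibly under control, for a chosen $|\lambda|\le1$. Operations that do not depend on $V$ are free. Classical algorithms are adaptive, randomized and measurable, and receive exact answers from one of two kinds of oracle:

- A *local oracle* returns any function of the germ of $V$ at the query point.
- A *linear oracle* returns any chosen linear functional of $V$, such as a value, a partial derivative of any order, or a Fourier coefficient.

Unlike in [1], the oracles see $V$ and not the normalized density.

**Theorem 1.** *Let $K,\sigma\ge1$ and $0<\varepsilon\le1/2$.*

*(i) (Quantum upper bound) If $\mathcal V$ is $K$-sub-Gaussian, then one round of*
$$N_q=O(K^{24}\sigma^{20}\varepsilon^{-12})$$
*parallel queries prepares $\psi_V$ to trace distance $\varepsilon$, for every $V\in\mathcal F(\sigma,\infty)$. The same bound holds on $\mathcal F(\sigma,B)$ if $\mathcal V$ is only $K$-sub-Gaussian to order $2h$, where $h\ge C(K^2\sigma^2+B+\log\frac1\varepsilon)$. All constants are universal.*

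*(ii) (Classical lower bound) For every $d\ge1$, $t>1$ and large $\sigma$, there is a $\sqrt3$-sub-Gaussian space of $t$-Gevrey potentials on $\mathbb T^d$ with the following property. Sampling on $\mathcal F(\sigma,\infty)$ to total variation $1/2$ takes $e^{\Omega(\sigma^2)}$ classical queries to any local or linear oracle.*

*(iii) (Generic analytic instances) For large $q$ there are parameters $\sigma^2=\Theta(\log q)$, $B=\Theta(\log^2q)$ and $N=\exp\Theta(\log^3q)$ with the following property. Draw $k_1,\dots,k_q$ independently and uniformly from $\{N+1,\dots,2N\}$, and let $\mathcal V$ be spanned by the functions $\cos2\pi k_jx$ and $\sin2\pi k_jx$ on $\mathbb T$. With probability $1-o(1)$, sampling on $\mathcal F(\sigma,B)$ to a fixed accuracy $\varepsilon$ takes $\mathrm{polylog}\,q$ quantum queries to $V$ or to $V'$, but $\Omega(q/\log^{15}q)$ classical linear queries.*

*(iv) (A tail condition is necessary) Let $\mathcal V$ be a translation-invariant space on $\mathbb T^d$. If $T\ge1$ quantum queries suffice to sample on $\mathcal F(1,\infty)$ to total variation $1/20$, then every $V\in\mathcal V$ satisfies*
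$$\mu\big(|V|>s\|V\|_2\big)\le 8e^{-s/(20T)}\qquad\text{for all }s>0 .$$

The order of the exponent in (ii) is optimal. Under (1) we have $Z\ge1$ and $\mathbb E_{\pi_V}e^{-V}\le e^{2K^2\sigma^2}$. So truncated rejection sampling reaches constant accuracy with $e^{O(K^2\sigma^2)}$ queries.

| Instance class | Classical queries | Quantum queries |
|---|---|---|
| Gevrey class with density ratio $\alpha$ [1] | $\Omega(\alpha)$ | $\tilde O(\sqrt\alpha)$, up to smoothness factors |
| Worst $\sqrt3$-sub-Gaussian family (Thm. 1(i), (ii)) | $e^{\Theta(\sigma^2)}$ | $\mathrm{poly}(\sigma)$ |
| $q$ random frequencies (Thm. 1(iii)) | $\tilde\Theta(q)$ | $\mathrm{polylog}\,q$ |

Table 1: Query complexities at constant accuracy. In the last row, $2q$ linear queries determine $V$.

**Classical lower bounds from linear oracles.** Our hard potentials depend linearly on a Gaussian vector $g\in\mathbb R^m$. By averaging, we may fix the algorithm's random seed. By Gram–Schmidt, we may assume that its answers are $\xi_t=\langle w_t,g\rangle$, where the $w_t$ are orthonormal and $w_t$ is determined by $\xi_{<t}=(\xi_1,\dots,\xi_{t-1})$. The conditional law of $g$ given the answers follows the usual Gaussian formula. In particular, the $\xi_t$ are independent standard normals when $g\sim N(0,I)$.

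**Lemma 2.** *Let $S_1,\dots,S_M$ be anticommuting real symmetric $m\times m$ matrices with $S_\theta^2=I$. Let $\theta$ be uniform and $g\sim N(0,I+S_\theta/2)$. An algorithm with $T\le m$ linear queries outputs $\theta$ with probability at most $1/M+O(\sqrt{T^3/M})$.*

*Proof.* We have $(\sum_\theta c_\theta S_\theta)^2=|c|^2I$ for real $c$. Hence any unit vectors $w,w'$ satisfy
$$\sum_\theta\langle w,S_\theta w'\rangle^2\le1. \tag{3}$$
Let $W$ have columns $w_1,\dots,w_{t-1}$. Put $\Sigma=I+W^{\mathsf T}S_\theta W/2\succeq I/2$ and $b=W^{\mathsf T}S_\theta w_t/2$, so that $|b|\le1/2$. Given $\theta$ and $\xi_{<t}$, the answer $\xi_t$ is normal with mean $b^{\mathsf T}\Sigma^{-1}\xi_{<t}$ and variance
$$1+\langle w_t,S_\theta w_t\rangle/2-b^{\mathsf T}\Sigma^{-1}b\in[1/2,3/2].$$
The relative entropy of $N(0,1)$ with respect to this law is therefore
$$O\Big((1+|\xi_{<t}|^2)\sum_{j\le t}\langle w_j,S_\theta w_t\rangle^2\Big).$$

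Let $P_\theta$ be the law of the transcript given $\theta$, and let $P_0$ be its law when $g\sim N(0,I)$. The chain rule and (3) give $\sum_\theta\mathrm{KL}(P_0\|P_\theta)=O(T^3)$. Pinsker's inequality and Jensen's inequality finish the proof. ∎

**Lemma 3.** *Let $(u_x)_{x\in\mathcal X}$ be a finite family of unit vectors in $\mathbb R^m$, divided into $r$ parts. Suppose that any $s$ vectors from one part satisfy $\sum\langle w,u_x\rangle^2\le2|w|^2$ for all $w$. Let $g\sim N(0,I)$ and $L,b>0$. If an algorithm outputs $\hat x\in\mathcal X$ after $T<m$ linear queries, and $2(T+1)L\le s$, then*
$$\Pr\big[\langle g,u_{\hat x}\rangle<-b-\sqrt2\big]\le|\mathcal X|e^{-L}+rs\,e^{-b^2/2}.$$

*Proof.* Add a final query so that $u_{\hat x}$ lies in the span of $w_1,\dots,w_{T+1}$. Put $c_t(x)=\langle w_t,u_x\rangle$. Then $\langle g,u_{\hat x}\rangle=\sum_tc_t(\hat x)\xi_t$.

Let $\tau(x)$ be the first $t$ with $\sum_{j\le t}c_j(x)^2>1/L$, and let $\tau(x)=\infty$ if there is none. Each part has fewer than $s$ points with finite $\tau$, since $s$ such points would give $s/L<2(T+1)$.

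Fix $x$. Both $c_t(x)$ and the event $\{\tau(x)\le t\}$ are determined by $\xi_{<t}$. The martingale $\sum_{t<\tau(x)}c_t(x)\xi_t$ has conditionally Gaussian increments of total variance at most $1/L$. It therefore ends below $-\sqrt2$ with probability at most $e^{-L}$.

Given the answers before time $\tau(x)$, the remaining sum has total variance at most $1$. It is below $-b$ with probability at most $\Pr[\tau(x)<\infty]\,e^{-b^2/2}$. Sum both bounds over $x$, using $\sum_x\Pr[\tau(x)<\infty]\le rs$. ∎

**Hard instances: anticommuting covariances and random spectra.** On the rare inputs outside the instance class, we stop the sampler when it reaches its query budget.

*Proof of Theorem 1(ii).* Let $M=\lceil e^{\sigma^2/20}\rceil$ and $m=2^M$. With Pauli matrices $\mathsf X,\mathsf Z$, put
$$S_\theta=\mathsf Z^{\otimes(\theta-1)}\otimes\mathsf X\otimes I^{\otimes(M-\theta)}.$$
Cut $\mathbb T^d$ into congruent boxes labelled by $(\theta,s,z)\in[M]\times\{\pm1\}\times\{\pm1\}^m$. Choose a $t$-Gevrey function $0\le\chi\le1$ that is the same on every box, vanishes near the boundaries, and equals $1$ on at least half the volume. Put $\kappa^2=1/\int\chi^2\in[1,2]$. On the box $(\theta,s,z)$ define
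$$X(x)=\kappa\chi(x)\,(I+sS_\theta/2)^{1/2}z .$$

This vector is centered and has identity covariance. Since $\cosh y\le e^{y^2/2}$, it satisfies (1) with $K^2=3$. The germ of $V$ at any point is determined by one linear functional of $v$. It is therefore enough to treat linear oracles.

Draw $\theta_*$ uniformly and $g\sim N(0,I+S_{\theta_*}/2)$, and set $v=\sigma g/\sqrt{2m}$. Write $y^{\theta,s}=(I+sS_\theta/2)^{1/2}v$. The quantities $|v|^2$ and $\langle v,S_\theta v\rangle$ have variance $O(\sigma^4/m)$, and $\mathbb E\sum_j(y^{\theta_*,+}_j)^4=O(\sigma^4/m)$. So with probability $1-o(1)$ as $\sigma\to\infty$, simultaneously for all $\theta$,
$$|v|^2=\frac{\sigma^2}2+o(1),\qquad \langle v,S_\theta v\rangle=\frac{\sigma^2}4\mathbf 1_{\theta=\theta_*}+o(1),\qquad \sum_j(y^{\theta_*,+}_j)^4=o(1).$$
In particular $V\in\mathcal F(\sigma,\infty)$.

The Gibbs mass of the boxes labelled $(\theta,s,\cdot)$ is proportional to the average, over a box, of $\prod_j\cosh(\kappa\chi y^{\theta,s}_j)$. For $\theta\ne\theta_*$ this average is at most $\exp(\kappa^2|v|^2/2+o(1))$. For $(\theta_*,+)$, the inequality $\log\cosh y\ge y^2/2-y^4/12$ shows that it is at least
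$$\tfrac12\exp\big(\kappa^2|v|^2/2+\sigma^2/16-o(1)\big).$$
Since $M=o(e^{\sigma^2/16})$, a Gibbs sample reveals $\theta_*$ with probability $1-o(1)$. A sampler of accuracy $1/2$ reveals it with probability at least $1/2-o(1)$. By Lemma 2 the sampler makes $\Omega(M^{1/3})$ queries. ∎

*Proof of the lower bound in Theorem 1(iii).* Let $C$ be the constant of (i), and let $C_1$ be a large constant. Set
$$\sigma^2=C_1\log q,\qquad B=16CC_1\log^2q,\qquad h=\lceil C(\sigma^2+B+\log q)\rceil,\qquad N=q^{3h}.$$
Define unit vectors $u_x=q^{-1/2}(\cos2\pi k_jx,\sin2\pi k_jx)_{j\le q}$. Let $V(x)=\frac\sigma2\langle g,u_x\rangle$ with $g\sim N(0,I_{2q})$.

We use the restricted isometry theorem for random Fourier rows ([15]; [16, Theorem 12.31]). It implies that, for $s=\lfloor cq/\log^4N\rfloor$ with $c>0$ universal, with probability $1-o(1)$ any $s$ columns of the matrix $q^{-1/2}(e^{2\pi ik_jl/N})_{j\le q,\,l\le N}$ have squared operator norm at most $2$. Fix such frequencies. After absorbing phases into $w$, we get
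$$\sum_{x\in A}\langle w,u_x\rangle^2\le2|w|^2 \tag{4}$$
for every set $A$ of at most $s$ points in a translate of the grid $\frac1N\mathbb Z/\mathbb Z$.

*The potential lies in the class.* Put $r=\lceil16B\rceil$, $\mathcal X=\frac1{rN}\mathbb Z/\mathbb Z$ and $L=\log(rNq)$. For large $q$ we have $L\le8CB\log q$. With probability $1-o(1)$, both $\|V\|_2\le\sigma$ and $\max_{\mathcal X}|V|\le\frac\sigma2\sqrt{2L}$.

Bernstein's inequality gives $|V'|\le4\pi N\|V\|_\infty$. So rounding a point to $\mathcal X$ changes $V$ by at most $\|V\|_\infty/(2B)$. It follows that $\|V\|_\infty\le\sigma\sqrt{2L}\le B$, and that rounding changes $V$ by at most $1/2$.

*Gibbs samples have low energy.* By (4), each grid point $x$ has $\langle u_x,u_y\rangle>1/2$ for fewer than eight grid points $y$. Hence there are at least $N/8$ grid points whose vectors are pairwise at distance at least $1$. For any subset $A$ of them, Sudakov's inequality gives $\mathbb E\max_A(-V)\ge c_0\sigma\sqrt{\log|A|}$, with $c_0>0$ universal. Jensen's inequality gives
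$$\log Z=\log\int\frac1{|A|}\sum_{y\in A}e^{-V(x+y)}\,dx\ \ge\int\max_{y\in A}\big(-V(x+y)\big)\,dx-\log|A| .$$

Take $|A|=\lceil e^{c_0^2\sigma^2/4}\rceil=q^{O(1)}$. The field $V$ is stationary, so $\mathbb E\log Z\ge c_0^2\sigma^2/5$. The function $\log Z$ is $(\sigma/2)$-Lipschitz in $g$, so its variance is at most $\sigma^2/4$. Thus $\log Z\ge c_0^2\sigma^2/6$ with probability $1-o(1)$, and in that case
$$\pi_V\big(V\le-c_0^2\sigma^2/7\big)=1-o(1). \tag{5}$$

*Classical outputs do not.* Split $\mathcal X$ into $r$ translates of the grid, and round the algorithm's output to $\mathcal X$. Apply Lemma 3 with $b=3\sqrt{\log q}$. If $2(T+1)L\le s$, the output satisfies $V\ge-2\sigma\sqrt{\log q}$ with probability $1-o(1)$. For large $C_1$, this is incompatible with (5) and accuracy $1/2$. Therefore $T=\Omega(s/L)=\Omega(q/\log^{15}q)$. ∎

**The quantum upper bound.** The queries are used only to prepare a coherent state whose amplitude is a multiple of $v$. We then construct a linear map that turns a coherent state into $\psi_V$, with a success probability that may be exponentially small. This map preserves positivity. We show that such a map can be applied deterministically to a moderately brighter coherent state.

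Let $\gamma$ be the standard Gaussian measure, and let $G$ denote a vector with law $\gamma$. For real $w$, the *coherent state* $|w\rangle\in L^2(\gamma)$ is the function $g\mapsto e^{\langle w,g\rangle-|w|^2}$. We use the following standard facts [17].

- Coherent states span a dense subspace, and $\langle w|w'\rangle=e^{-|w-w'|^2/2}$. Measuring $g$ in the state $|w\rangle$ gives $N(2w,I)$.
- Under the Wiener–Itô isomorphism, $|w\rangle=e^{-|w|^2/2}\bigoplus_jw^{\otimes j}/\sqrt{j!}$.
- We have $|w\rangle\otimes|w'\rangle=|(w,w')\rangle$. A real linear isometry $U$ induces an isometry $|w\rangle\mapsto|Uw\rangle$.
- For a real symmetric contraction $H$, the Mehler operator $\Gamma(H)f(g)=\mathbb Ef(Hg+\sqrt{I-H^2}\,G)$ is a self-adjoint contraction. It is *positivity preserving*: it maps nonnegative functions to nonnegative functions. It satisfies $\Gamma(H)|w\rangle=e^{(|Hw|^2-|w|^2)/2}|Hw\rangle$.
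- Nelson's inequality [18] states that $\|\Gamma(\sqrt\delta\,I)f\|_2\le\|f\|_{1+\delta}$ for $0<\delta<1$.

The first lemma is a pure-state form of quantum local asymptotic normality (cf. [19]).

**Lemma 4 (queries give coherent states).** *Let $\mathcal V$ be $K$-sub-Gaussian to order $4$, let $a\in\mathbb R$, and let $n\ge a^2$. For all $|v|\le\sigma$, a fixed procedure with $n$ parallel queries prepares $|av\rangle$ to trace distance $6K^2a^2\sigma^2/\sqrt n$.*

*Proof.* Put $\lambda=a/\sqrt n$ and $y=\lambda^2|v|^2$. One query applied to the constant function gives $\phi=e^{i\lambda V}$. Let $\tilde\phi=(1+i\lambda V)/\sqrt{1+y}$. By (2),
$$\|\phi-\tilde\phi\|_2\le\lambda^2\|V\|_4^2\le4K^2y .$$
So $\phi^{\otimes n}$ and $\tilde\phi^{\otimes n}$ are within trace distance $4K^2y\sqrt n$.

Identify the span of $1,iX_1,\dots,iX_m$ with $\mathbb C\oplus\mathbb C^m$. Its $n$-th symmetric power is $\bigoplus_{j\le n}\mathrm{Sym}^j\mathbb C^m\subset L^2(\gamma)$. Let $e$ be a unit vector along $av$. Both $\tilde\phi^{\otimes n}$ and $|av\rangle$ have the form $\bigoplus_j\sqrt{p_j}\,e^{\otimes j}$. For the first, $p$ is the law $\mathrm{Bin}(n,\frac y{1+y})$. For the second, it is $\mathrm{Poi}(ny)$.

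By Le Cam's Poisson approximation, these laws are within total variation $2ny^2$. So the two vectors are within distance $2y\sqrt n$. ∎

The next lemma is the central step. Its use of the polar decomposition is modelled on the pretty good measurement [20].

**Lemma 5 (removing positive postselection).** *Let $T$ be a positivity-preserving contraction from $L^2(\gamma)$ to another $L^2$ space, and let $0<\delta<1$. There is a quantum channel, depending only on $T$ and $\delta$, with the following property. For every real $w$ with $p=\|T|w\rangle\|^2>0$, it maps $|w/\sqrt\delta\rangle$ to within trace distance $\sqrt{p^{-2\delta}-1}$ of $T|w\rangle/\sqrt p$.*

The state $|w/\sqrt\delta\rangle$ is equivalent to $1/\delta$ copies of $|w\rangle$ when $1/\delta$ is an integer. So $O(\log\frac1p)$ copies do the work of $1/p$ repeated trials.

*Proof.* Let $J$ be the isometry $|u\rangle\mapsto|\sqrt\delta\,u\rangle\otimes|\sqrt{1-\delta}\,u\rangle$. Put $S=(T\otimes I)J$, $\Psi=|w/\sqrt\delta\rangle$ and $w'=\sqrt{1/\delta-1}\,w$. Then $S\Psi=T|w\rangle\otimes|w'\rangle$ has squared norm $p$.

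Write $S=W(S^*S)^{1/2}$, and extend $W$ to an isometry by enlarging the target space. The channel applies $W$ and discards the second factor, with an arbitrary output on the added subspace. Since $|1-\sqrt x|\le|1-x|$ for $x\ge0$,
$$\Big\|W\Psi-\frac{S\Psi}{\sqrt p}\Big\|^2\le\Big\|\Big(I-\frac{S^*S}p\Big)\Psi\Big\|^2=\frac{\|S^*S\Psi\|^2}{p^2}-1. \tag{6}$$

To bound the last norm, use the displacement operator
$$D_wf(g)=e^{\langle w,g\rangle-|w|^2}f(g-2w).$$
It is unitary and positivity preserving, with $D_w^*=D_{-w}$ and $D_w|u\rangle=|u+w\rangle$. Checking on coherent states shows that $JD_{w/\sqrt\delta}=(D_w\otimes D_{w'})J$ and $J^*(f\otimes1)=\Gamma(\sqrt\delta\,I)f$. Hence
$$\|S^*S\Psi\|=\|\Gamma(\sqrt\delta\,I)f\|_2,\qquad\text{where } f=D_w^*T^*T|w\rangle .$$

The adjoint of a positivity-preserving map also preserves positivity, so $f\ge0$. Therefore $\|f\|_1=\langle1,f\rangle=p$. Also $\|f\|_2^2\le p$, because $T^*$ is a contraction. Hölder's inequality gives
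$$\mathbb Ef^{1+\delta}\le(\mathbb Ef)^{1-\delta}(\mathbb Ef^2)^\delta\le p.$$
Nelson's inequality now yields $\|S^*S\Psi\|^2\le p^{2/(1+\delta)}\le p^{2-2\delta}$. Substitute this into (6). ∎

To build $T$, we represent a sub-Gaussian vector as a conditional mean of a Gaussian. We need Talagrand's comparison theorem ([21]; [22, §8.6]): there is a universal $C_0\ge1$ such that every $K$-sub-Gaussian vector $Y$ and every finite set $\mathcal T$ satisfy
$$\mathbb E\max_{u\in\mathcal T}\langle u,Y\rangle\le C_0K\,\mathbb E\max_{u\in\mathcal T}\langle u,G\rangle. \tag{7}$$
We claim no novelty for the next lemma. Its tensorization step is due to Liu and van Handel [23]. To our knowledge, the passage to log-concave conditional laws is due to Hua, Song and Tudose [24]. We include a proof for completeness.

Call a measure *strongly log-concave* if it has the form $e^{-U}\gamma$ with $U$ convex.

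**Lemma 6.** *Let a $K$-sub-Gaussian vector take finitely many values $x_i$, with probabilities $p_i>0$. Put $c=1/(2C_0K)$. Then $\gamma=\sum_ip_i\nu_i$, where each $\nu_i$ is a strongly log-concave probability measure with mean $cx_i$.*

*Proof.* For affine functions $a_i(g)=\langle h_i,g\rangle+b_i$, define
$$\mathcal L(a)=\mathbb E\log\sum_ie^{a_i(G)}-\sum_ip_ia_i(cx_i).$$
Condition (1) implies $\sum_ip_ix_i=0$. So adding one affine function to all the $a_i$ leaves $\mathcal L$ unchanged. We restrict to the subspace $\sum_ip_ia_i=0$ and show that $\mathcal L$ attains its minimum there.

Put $f=\max_ia_i$. We first claim that
$$\sum_ip_ia_i(cx_i)\le\mathbb Ef(G/2). \tag{8}$$
Fix $\eta>0$. The concatenation of $n$ independent copies of the given vector is $K$-sub-Gaussian. Apply (7) to it, with
$$\mathcal T=\Big\{(h_{i_1},\dots,h_{i_n}):\ \sum_kb_{i_k}\ge-\eta n\Big\}.$$
Since $\sum_ip_ib_i=0$, the labels actually drawn satisfy this constraint with probability $1-o(1)$. So the left side of (7) is at least $n\sum_ip_i\langle h_i,x_i\rangle-o(n)$. On $\mathcal T$ we have $\sum_k\langle h_{i_k},G_k/2\rangle\le\sum_kf(G_k/2)+\eta n$. So the right side is at most $2C_0Kn(\mathbb Ef(G/2)+\eta)$. Letting $n\to\infty$ and then $\eta\to0$ proves (8).

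Next, $\mathcal L\ge\mathcal L_\infty$, where $\mathcal L_\infty(a)=\mathbb Ef(G)-\sum_ip_ia_i(cx_i)$ is continuous and positively homogeneous. We check that $\mathcal L_\infty(a)>0$ for $a\ne0$.

- If $f$ is not affine, then $\mathbb Ef(G)>\mathbb Ef(G/2)$ by strict Jensen, and (8) applies.
- If $f$ is affine, all the $h_i$ are equal and hence zero. Then $\mathcal L_\infty(a)=\max_ib_i>0$.

Thus $\mathcal L$ is coercive on the subspace and has a global minimizer.

At the minimizer put $P_i=e^{a_i}/\sum_je^{a_j}$. The first-order conditions read $\mathbb EP_i(G)=p_i$ and $\mathbb E[GP_i(G)]=cp_ix_i$. The function $-\log P_i$ is convex, so the measures $\nu_i=P_i\gamma/p_i$ have the required properties. ∎

Integrating a coherent state against $\nu_i$ produces the desired factor $e^{\langle w,cx_i\rangle}$, times the Laplace transform of the centered $\nu_i$. This second factor must be cancelled. The next lemma expresses its logarithm through bounded quadratic forms, using the Gaussian channel of stochastic localization [25].

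**Lemma 7.** *Let $\nu$ be a strongly log-concave probability measure with mean $\bar g$. Put $\ell(w)=\log\int e^{\langle w,g-\bar g\rangle}d\nu$, and let $\tau>0$. There is a continuous function $A$ with values in real symmetric matrices, $0\preceq A\preceq I/2$, such that for every $w$,*
$$0\le\ell(w)-\mathbb E_{y\sim N(w,\tau I)}\langle w,A(y)w\rangle\le\tau|w|^2/2 .$$

*Proof.* We use two properties of strongly log-concave measures [26]. Their covariance is at most $I$, by the Brascamp–Lieb inequality. They also satisfy Talagrand's transport inequality $W_2^2\le2\,\mathrm{KL}$. Applied to the tilts $\nu_w\propto e^{\langle w,g\rangle}\nu$, these give
$$W_2(\nu,\nu_w)^2\le2\,\mathrm{KL}(\nu\|\nu_w)=2\ell(w)\le|w|^2 .$$

Let $\rho_w$ be the law of $z=\tau g+\sqrt\tau\,G$, where $g\sim\nu_w$ is independent of $G$. Convexity of relative entropy, applied to an optimal coupling, gives
$$0\le\mathrm{KL}(\rho_0\|\rho_w)\le\tau W_2(\nu,\nu_w)^2/2\le\tau|w|^2/2 .$$

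Put $F(z)=\log\int e^{\langle z,g\rangle-\tau|g|^2/2}d\nu$. The density of $\rho_w$ with respect to $N(0,\tau I)$ is $\exp(F(z+w)-\ell(w)-\langle w,\bar g\rangle)$. Under $\rho_0$, the gradient and Hessian of $F$ are the conditional mean and covariance of $g$ given $z$. Hence $\mathbb E_{\rho_0}\nabla F=\bar g$ and $0\preceq\nabla^2F\preceq I$. Taylor's formula then gives
$$\mathrm{KL}(\rho_0\|\rho_w)=\ell(w)-\int_0^1(1-s)\,\mathbb E_{\rho_0}\langle w,\nabla^2F(z+sw)w\rangle\,ds .$$

For independent $g\sim\nu$, $y\sim N(w,\tau I)$ and $G$, the vector $\tau g+sy+\sqrt{(1-s^2)\tau}\,G$ has the law of $z+sw$. So we may take
$$A(y)=\int_0^1(1-s)\,\mathbb E_{g,G}\nabla^2F\big(\tau g+sy+\sqrt{(1-s^2)\tau}\,G\big)\,ds .\qquad∎$$

**Proposition 8.** *Let $Y$ be a $K$-sub-Gaussian vector on any probability space. There are a real number $a$, with $|a|\sigma=O((K\sigma)^5\varepsilon^{-5/2})$, and a channel with the following property. For all $|v|\le\sigma$, it maps $|av\rangle$ to within trace distance $\varepsilon$ of the normalized state $\psi_v\propto e^{-\langle v,Y\rangle/2}$.*

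*Proof.* Replace $Y$ by its conditional expectation on a finite partition. This preserves (1), by Jensen's inequality. The partition can be chosen to make the change in $Y$ arbitrarily small in $L^4$. By Hölder's inequality and (1), the change in $e^{-\langle v,Y\rangle/2}$ is then arbitrarily small in $L^2$, uniformly for $|v|\le\sigma$. So we may assume that $Y$ takes the value $x_i$ on the $i$-th of finitely many cells, which has probability $p_i$.

Let $\eta$ be a small constant multiple of $\varepsilon$, and set
$$w=-C_0Kv,\qquad R=C_0K\sigma,\qquad\tau=\eta/R^2,\qquad n=\lceil R^4/\eta^2\rceil,\qquad\delta=\eta^2/R^2 .$$
Take the measures $\nu_i$ from Lemma 6, and the corresponding $\ell_i$ and $A_i$ from Lemma 7.

*Step 1: conditional expectation.* Define $P:L^2(\gamma)\to L^2(p)$ by $(Pf)(i)=\int f\,d\nu_i$. This map preserves positivity. It is a contraction because $\gamma=\sum_ip_i\nu_i$. Since $\langle w,cx_i\rangle=-\langle v,x_i\rangle/2$,
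$$(P|w\rangle)(i)=e^{-|w|^2/2}\,e^{-\langle v,x_i\rangle/2}\,e^{\ell_i(w)}. \tag{9}$$

*Step 2: cancelling the last factor.* On $L^2(\gamma)\otimes L^2(\gamma)$ define the positivity-preserving contraction
$$(Q_if)(g,\cdot)=\Gamma\big(I-A_i(\sqrt\tau\,g)/n\big)\,f(g,\cdot).$$
Let $\Phi=\big(|w/(2\sqrt\tau)\rangle\otimes|w\rangle\big)^{\otimes n}$. In the first register of each pair, $y=\sqrt\tau\,g$ has law $N(w,\tau I)$.

Put $\zeta=\langle w,A_i(y)w\rangle\in[0,R^2/2]$ and $\bar\zeta=\mathbb E\zeta$. The formula for $\Gamma(H)|w\rangle$ and Jensen's inequality give
$$\langle\Phi,Q_i^{\otimes n}\Phi\rangle=(\mathbb Ee^{-\zeta/n})^n\ge e^{-\bar\zeta}.$$
The same formula and Hoeffding's lemma give
$$\|Q_i^{\otimes n}\Phi\|^2\le e^{R^2/(4n)}(\mathbb Ee^{-2\zeta/n})^n\le e^{-2\bar\zeta+R^2/(4n)+R^4/(8n)}\le e^{-2\bar\zeta+\eta^2}.$$
Hence $\|e^{\bar\zeta}Q_i^{\otimes n}\Phi-\Phi\|^2\le e^{\eta^2}-1$. Lemma 7 gives $0\le\ell_i(w)-\bar\zeta\le\eta/2$. Therefore, uniformly in $i$,
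$$\|e^{\ell_i(w)}Q_i^{\otimes n}\Phi-\Phi\|=O(\eta). \tag{10}$$

*Step 3: removing the postselection.* Let $T$ apply $P$ to the first register and then, controlled on $i$, apply $Q_i^{\otimes n}$ to the other $2n$ registers. This is a positivity-preserving contraction, and it does not depend on $v$. By (9) and (10),
$$T(|w\rangle\otimes\Phi)=e^{-|w|^2/2}\,\|e^{-\langle v,Y\rangle/2}\|_2\,(\psi_v\otimes\Phi+\mathrm{err}),\qquad\|\mathrm{err}\|=O(\eta).$$
Jensen's inequality gives $\|e^{-\langle v,Y\rangle/2}\|_2\ge1$. So the squared norm $p$ of this vector is at least $e^{-R^2}/4$, and $p^{-2\delta}-1=O(\eta^2)$.

The input $|w\rangle\otimes\Phi$ is a coherent state $|\mathbf w\rangle$, whose blocks are fixed multiples of $w$. Lemma 5 converts $|\mathbf w/\sqrt\delta\rangle$ into $\psi_v\otimes\Phi$ with error $O(\eta)$, and we discard $\Phi$. Finally, a fixed isometry produces $|\mathbf w/\sqrt\delta\rangle$ from $|av\rangle$, where
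$$a=C_0K\Big(\frac{1+n+n/(4\tau)}{\delta}\Big)^{1/2}=O(KR^4\eta^{-5/2}).\qquad∎$$

*Proof of Theorem 1(i).* Combine Proposition 8, for $Y=X$, with Lemma 4. The number of queries is
$$O(K^4a^4\sigma^4/\varepsilon^2)=O(K^{24}\sigma^{20}\varepsilon^{-12}).$$

Now suppose only that $X$ shares its moments up to order $2h$ with a $K$-sub-Gaussian vector $Y$, and that $\|V\|_\infty\le B$. Lemma 4 still applies. Proposition 8 then prepares the Gibbs state of $\tilde V=\langle v,Y\rangle$.

The map $f(Y)\mapsto f(X)$ is an $L^2$ isometry on polynomials $f$ of degree at most $h$. We apply any channel that extends it. Let $E_h$ be the degree-$h$ Taylor polynomial of $y\mapsto e^{-y/2}$. The isometry sends $E_h(\tilde V)$ to $E_h(V)$. By (2) and the bound on $V$,
$$\|e^{-\tilde V/2}-E_h(\tilde V)\|_2\le\sum_{j>h}\frac{\sqrt2\,(K\sigma)^j}{\sqrt{j!}},\qquad\|e^{-V/2}-E_h(V)\|_2\le\sum_{j>h}\frac{B^j}{j!}.$$
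For large $C$, both sums are at most a small constant times $\varepsilon$. Both exponentials have norm at least $1$. So the output is within $\varepsilon$ of $\psi_V$, after adjusting constants. ∎

*Proof of the upper bound in Theorem 1(iii).* Consider integer relations $\sum_jn_jk_j=0$ with $0<\sum_j|n_j|\le2h$. There are at most $(2q+1)^{2h}$ candidates, and each holds with probability at most $1/N=q^{-3h}$. So with probability $1-o(1)$ none holds.

In that case $X=\sqrt2(\cos2\pi k_jx,\sin2\pi k_jx)_j$ has the same moments up to order $2h$ as the corresponding vector with $q$ independent uniform phases. That vector is $1$-sub-Gaussian, because $\mathbb Ee^{b\cos\theta}\le e^{b^2/4}$. Part (i) gives $\mathrm{polylog}\,q$ queries to $V$.

For gradient queries, write $V'/(4\pi N)=\langle Dv,X\rangle$. The matrix $D$ is known and has singular values in $[1/2,1]$. Lemma 4 prepares $|2aDv\rangle$ from queries to $V'$. An isometric dilation of the contraction $(2D)^{-1}$ turns this state into $|av\rangle$, tensored with a state that we discard. ∎

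*Proof of Theorem 1(iv).* We combine the hybrid argument of [2] with the averaging over translates used in [1]. Let $\|V\|_2\le1/(20T)$, and put $V_y=V(\cdot-y)$. Let $\phi_1,\dots,\phi_T$ be the purified states just before each query, in the run on the zero potential.

The final states of the runs on $V_y$ and on $0$ differ by at most $\sum_t\|V_y\phi_t\|$. The average of $\|V_y\phi_t\|^2$ over $y$ equals $\|V\|_2^2$. So for some $y$, the two output laws are within total variation $1/20$. Correctness on both inputs gives
$$\mathrm{TV}(\pi_V,\mu)=\mathrm{TV}(\pi_{V_y},\mu)\le3/20.$$
Since $\mu(|V|\le1)\ge399/400$, we get $4/5\le\pi_V(|V|\le1)\le e/Z$. Hence $Z\le4$. The same argument applies to $-V$, so $\int e^{|V|}d\mu\le8$. Markov's inequality and rescaling finish the proof. ∎

**Impact.** Theorem 1 ties the quantum query complexity of Gibbs sampling to the tails of the potentials. Condition (1) only asks that $\log Z$ be at most a fixed multiple of its high-temperature approximation $\|V\|_2^2/2$. It allows exponentially many modes, and by (ii) it does not help a classical sampler beyond rejection sampling, up to the constant in the exponent. Part (iii) shows that an exponential gap is typical for sufficiently sparse spectra, and that it occurs for analytic potentials in one dimension. There a classical sampler needs nearly as many measurements as the potential has parameters.

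The results have three limitations:

- The final quantum channel is not claimed to have a small circuit, and the exponents in (i) are not optimized.
- The hard instances are large. The space in (ii) has dimension doubly exponential in $\sigma^2$, and the frequencies in (iii) are quasi-polynomial in $q$.
- On translation-invariant spaces, Gaussian tails are sufficient by (i), while (iv) shows only that exponential tails are necessary. We leave the range between them open.
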